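# Exact Tensor Completion below the Nuclear Norm Threshold via Zero-Filled Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust tensor low-rank representation by entry-wise zero fill (OR-TLRR-EWZF) clusters incomplete data by using the zero-filled tensor as its own dictionary. We show that this program also completes the data exactly, and from strictly fewer entries than tensor nuclear norm minimization. For randomly oriented Gaussian data of size $n_1\times n_2\times n_3$, with tubal rank $\alpha n_1$ and $n_2\gg n_1\log n_1$, we determine its sharp sampling threshold. This threshold lies below that of the nuclear norm for every covariance spectrum in the model. For a constant spectrum and small $\alpha$, the two are asymptotic to $\sqrt2\,\alpha$ and $2\alpha$. For a constant spectrum we also find the sharp conditions for simultaneous completion and outlier detection when a constant fraction of the samples are Gaussian outliers. A sufficiently high power of the dictionary succeeds at any sampling rate above $\alpha$ and any outlier fraction below one.

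## 1 INTRODUCTION

We consider a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ whose $n_2$ lateral slices are samples, with

$$\mathcal X=\mathcal L_0+\mathcal E_0. \tag{1}$$

Here $\mathcal L_0$ holds the inliers and has low tubal rank, and $\mathcal E_0$ holds the outliers. Only the entries in a set $\Omega$ are seen. Let $\mathcal X_{\rm miss}=\mathscr P_\Omega(\mathcal X)$ be the tensor with zeros elsewhere. To cluster such data, Wu (2024) introduced OR-TLRR-EWZF, which is the program

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathscr P_\Omega(\mathcal E)\|_{2,1}\quad\text{s.t.}\quad \mathscr P_\Omega(\mathcal X_{\rm miss})=\mathscr P_\Omega(\mathcal A*\mathcal Z+\mathcal E) \tag{2}$$

with dictionary $\mathcal A=\mathcal X_{\rm miss}$. That paper uses the minimizer $(\mathcal Z_\star,\mathcal E_\star)$ to detect outliers and build an affinity matrix. It compares the method experimentally with pipelines that first complete the data by tensor nuclear norm (TNN) minimization. Its theory concerns complete data only.

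The product $\mathcal X_{\rm miss}*\mathcal Z_\star$ assigns a value to every unobserved position. We ask whether these values are correct. There is reason for doubt, since the dictionary has full rank and is wrong at precisely those positions.

They are correct, even at sampling rates where TNN minimization fails. Program (2) is a weighted TNN problem whose weight is the inverse square root of the Gram tensor of $\mathcal X_{\rm miss}$. In our model, zero filling rescales the Gram tensor and adds approximately a multiple of the identity. The true subspace therefore remains the cheapest one to use. Our contributions are as follows.

- We find the sharp completion threshold of OR-TLRR-EWZF and prove that it is strictly below the TNN threshold (Theorem 1 and Corollary 1).
- With a constant fraction of outliers, we determine the values of $\lambda$ for which (2) is exact (Theorem 2).
- We show that the row space of $\mathcal L_0$ is recovered by the *row* space of the inlier part of $\mathcal Z_\star$. The column space, which is used for complete data, cannot recover it (Corollary 3).

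## 2 RELATED WORK

Entry-wise zero fill was introduced for sparse subspace clustering by Yang et al. (2015). Wang et al. (2016), Charles et al. (2017) and Tsakiris and Vidal (2018) give conditions under which zero-filled sparse representations make no false connections. These results do not show that the self-representation completes the data. The closest work is that of Liu and Li (2014), who prove exact completion for the matrix version of (2) without $\mathcal E$. They require a low-rank dictionary whose range contains the true subspace, which excludes $\mathcal X_{\rm miss}$. Reweighting the nuclear norm goes back to Fazel et al. (2003), and Eftekhari et al. (2018) analyze weights given by prior subspace information. Our weights depend on the same entries that are being fitted. The expectation of a zero-filled covariance is well known (Lounici, 2014).

With the identity dictionary, (2) is the tensor form of the program of Chen et al. (2016), who allow a vanishing fraction of adversarial outliers. Our outliers are random, as in Lerman et al. (2015). Without outliers, TNN completion is analyzed by Lu et al. (2019), and order-optimal matrix bounds are now available (Hariri, 2026; Yan et al., 2026). Bounds with unspecified constants cannot separate the programs compared here. The TNN value $2\alpha-\alpha^2$ below is the wide-matrix limit of the Gaussian-measurement curve of Donoho et al. (2013), and serves only as our baseline.

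We take the notion of exactness and the use of an oracle problem from Xu et al. (2012) and Chen et al. (2016), and least-squares certificates from Candès and Recht (2009). Asymptotic freeness of a random mask and an incoherent projection is known for traces; see Kunisky (2023) and its references. We prove the operator-norm version that we need.

## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Notations

The transform matrix $\Phi$ satisfies $\Phi\Phi^H=\tau I_{n_3}$ and is either real or the discrete Fourier transform (DFT). Applying it along the tubes of $\mathcal A$ gives frontal slices $\bar A^{(k)}$. The t-product $*$, conjugate transposes, pseudo-inverses and powers act on these slices separately.

| Symbol | Meaning |
|---|---|
| $\lVert\mathcal A\rVert_*$ | $\tau^{-1}\sum_k\lVert\bar A^{(k)}\rVert_*$ |
| $\lVert\mathcal A\rVert$ | $\max_k\lVert\bar A^{(k)}\rVert$ |
| $\lVert\mathcal A\rVert_{2,1}$ | sum of the Frobenius norms of the lateral slices |
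| $\Theta_0$ | set of outlier indices |
| $N$ | $n_1n_3$, the dimension of a sample |

**Definition 1 (t-operator).** A t-operator is the real $N\times N$ matrix of a map $x\mapsto\mathcal B*x$ with $\mathcal B\in\mathbb R^{n_1\times n_1\times n_3}$. It is block diagonal in the transform domain, with blocks $\bar B^{(k)}$. The algebra of t-operators is denoted by $\mathbb T$.

### 3.2 Data Model

Let $n_1\to\infty$ with $r/n_1\to\alpha\in(0,1)$ and $n_2/(n_1\log n_1)\to\infty$. Both $n_2$ and $n_3$ are at most polynomial in $n_1$, and $n_3=1$ is allowed. "With high probability" (w.h.p.) means with probability tending to one.

**Inliers.** There is a fixed number $c$ of clusters, whose proportions $\pi_i$ among the inliers have positive limits. Samples in cluster $i$ are $\mathcal N(0,\Sigma^{(i)})$, where $\Sigma^{(i)}\in\mathbb T$ and $\operatorname{tr}\Sigma^{(i)}/N\to1$. The $\Sigma^{(i)}$ are deterministic covariances conjugated by one common Haar-distributed orthogonal t-operator.

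Every block of $\Sigma=\sum_i\pi_i\Sigma^{(i)}$ has rank $r$. Its nonzero eigenvalues lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to a law $\nu$, uniformly over blocks. Thus $\int\sigma\,d\nu=1/\alpha$. Let $P$ be the orthogonal projection onto the range of $\Sigma$, and let $P^\perp=I-P$. The model is *balanced* if $\|\Sigma-P/\alpha\|\to0$.

**Outliers.** A fraction tending to $\rho\in[0,1)$ of the samples are $\mathcal N(0,\kappa^2I_N)$, with $\kappa>0$ fixed. The tensor $\mathcal L_0$ vanishes on these samples. Given the covariances, all samples are independent.

**Sampling.** Each entry is observed with a fixed probability $p\in(\alpha,1)$, independently of everything else.

Equal-sized isotropic clusters on orthogonal tensor subspaces of equal dimension are balanced. The Gaussian-factor inliers in Wu's synthetic experiments also fit the model, after rescaling and conditioning on the Gram tensor of the left factors. For them, $\nu$ is a rescaled Marchenko–Pastur law.

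## 4 COMPLETION BY THE ZERO-FILLED DICTIONARY

All proofs are in the supplementary material.

### 4.1 Formulation

We study (2) for the dictionaries $\mathcal A_s=(\mathcal X_{\rm miss}*\mathcal X_{\rm miss}^H)^{s/2}$, with $s\ge0$ fixed.

**Lemma 1.** *Suppose every $\bar A^{(k)}$ has full row rank. Then the optimal $\mathcal Z$ in (2) are the tensors $\mathcal A^\dagger*\mathcal L_\star$, where $\mathcal L_\star$ minimizes*

$$\|(\mathcal A*\mathcal A^H)^{-1/2}*\mathcal L\|_*+\lambda\|\mathscr P_\Omega(\mathcal X-\mathcal L)\|_{2,1}.$$

The rank condition holds w.h.p. for $\mathcal X_{\rm miss}$. Hence **$s=1$ gives the same reconstructions as OR-TLRR-EWZF**, while **$s=0$ is TNN completion** with an outlier term. Put

$$h=\frac{1-\alpha}{p-\alpha},\qquad d=(1-\rho)(1-p)+\rho\kappa^2,\qquad \Lambda^2=\tau n_2\,p\big((1-\rho)p\|\Sigma\|+d\big).$$

It will follow from (10) that $\|\mathcal X_{\rm miss}\|/\Lambda\to1$ in probability. We parametrize

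$$\lambda=\beta\,\Lambda^{-s}\sqrt{\frac{n_1n_3}{\tau n_2}} \tag{3}$$

with $\beta$ fixed. The value $\beta=\infty$ means that $\mathscr P_\Omega(\mathcal E)=0$ is imposed.

**Definition 2.** A minimizer of (2) is *exact* if all lateral slices of $\mathcal A*\mathcal Z_\star$ lie in $\operatorname{Range}(\mathcal L_0)$, its inlier slices equal those of $\mathcal L_0$, and $\mathscr P_\Omega(\mathcal E_\star)$ has column support $\Theta_0$. The program *succeeds* if w.h.p. every minimizer is exact. It *fails* if w.h.p. none is.

### 4.2 Exact Recovery Threshold

**Theorem 1.** *Suppose there are no outliers, and let*

$$\Gamma_s=\frac{\alpha(1-p)}{(1-\alpha)(p-\alpha)}\int\Big(1+\frac{p\sigma}{1-p}\Big)^{-s}d\nu(\sigma). \tag{4}$$

*If $\Gamma_s<1$, the program succeeds for every sufficiently large $\beta$, including $\beta=\infty$. If $\Gamma_s>1$, it fails for every $\beta\in(0,\infty]$.*

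**Corollary 1.** *The equation $\Gamma_s=1$ has a unique solution $p=p_s\in(\alpha,1)$, and $\Gamma_s<1$ exactly when $p>p_s$. For every $\nu$, the threshold $p_s$ decreases strictly in $s$, from $p_0=2\alpha-\alpha^2$ to the limit $\alpha$. In the balanced model,*

$$p_1=\frac{2\alpha(2-\alpha)}{\alpha(3-\alpha)+(1-\alpha)\sqrt{4+(2-\alpha)^2}}=\sqrt2\,\alpha+O(\alpha^2). \tag{5}$$

For $p_1<p<p_0$, the first stage of the two-step pipeline thus returns a wrong tensor, whereas OR-TLRR-EWZF returns the right one. The limit $\alpha$ is optimal for a single cluster. Below it, a sample has fewer observed entries than the dimension of its subspace.

## 5 THE ZERO-FILLED DICTIONARY WITH OUTLIERS

For $\omega>0$, define positive numbers $\zeta,\theta,\beta$ by

$$\begin{gathered}\zeta=p-\frac{\alpha(1-\alpha)(1-p)}{(1+\omega-\alpha)^2},\qquad \theta^2=\frac{1-\rho}{\alpha}+\frac{\rho\kappa^2}{\zeta(1+\omega)^2},\\ \beta^2=\frac{\kappa^2}{\zeta\theta^2}\Big(\frac{\alpha}{(1+\omega)^2}+\frac{1-\alpha}{\omega^2}\Big).\end{gathered} \tag{6}$$

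The quantity $\zeta\theta^2(1+\omega)^2$ increases with $\omega$, while $\alpha+(1-\alpha)(1+1/\omega)^2$ decreases. So $\beta$ decreases strictly from $\infty$ to $0$, and each $\beta\in(0,\infty)$ in (3) determines $\omega$ and $\theta$.

**Theorem 2.** *Suppose the model is balanced, $0<\rho<1$ and $0<\beta<\infty$. Let $w=\big(1+(1-\rho)p/(\alpha d)\big)^s$. The program succeeds if*

$$\frac h{\theta^2}<\beta^2\qquad\text{and}\qquad(1-\rho)\frac{h}{\theta^2}+\rho\beta^2<\alpha+(1-\alpha)w. \tag{7}$$

*It fails if either inequality is strictly reversed.*

The first inequality makes the penalty large enough to fit the inliers. The second keeps directions outside the true subspace from entering the reconstruction. The dictionary enters (7) only through $w$.

**Corollary 2.** *In the setting of Theorem 2:*

*(a) If $p<2\alpha-\alpha^2$, the identity dictionary fails for every $\beta$.*

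*(b) If $p>p_1$, with $p_1$ as in (5), and $\rho$ is small enough, OR-TLRR-EWZF succeeds for a suitable $\beta$.*

*(c) For all $p>\alpha$, $\rho<1$ and $\kappa>0$, there is a $\beta$ for which every sufficiently large $s$ succeeds.*

Finally we return to clustering. Let $\mathcal Z_{\rm in}$ be $\mathcal Z_\star$ with the lateral slices of the detected outliers set to zero.

**Corollary 3.** *Take $\mathcal A=\mathcal X_{\rm miss}$. Whenever the program succeeds, w.h.p.*

$$\mathcal Z_{\rm in}^\dagger*\mathcal Z_{\rm in}=\mathcal L_0^\dagger*\mathcal L_0 .$$

*In contrast, w.h.p. the column space of $\mathcal Z_\star$ meets the row space of $\mathcal L_0$ only in zero.*

For independent subspaces, $\mathcal L_0^\dagger*\mathcal L_0$ vanishes between different clusters (Liu et al., 2013, applied to each slice). So $\mathcal Z_{\rm in}^\dagger*\mathcal Z_{\rm in}$ gives an affinity without false connections.

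## 6 NUMERICAL VALUES

The following are evaluations of the formulas for the balanced model, not simulations.

| Rank fraction $\alpha$ | 0.1 | 0.2 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|---|
| TNN threshold $p_0$ | 0.190 | 0.360 | 0.510 | 0.750 | 0.910 |
| OR-TLRR-EWZF threshold $p_1$ | 0.137 | 0.265 | 0.385 | 0.600 | 0.783 |

For an example with outliers, take $\alpha=0.5$, $p=0.7$, $\rho=0.2$, $\kappa=1$ and $s=1$. The choice $\omega=1/2$ gives $\theta^2=392/225$ and $\beta=10/7$. The conditions (7) read $1.43<2.04$ and $1.56<2.27$. Thus OR-TLRR-EWZF is exact with 20% outliers at a sampling rate where TNN completion fails even without outliers.

## 7 CONCLUSION

In the model studied here, the zero-filled dictionary strictly lowers the sampling rate needed for exact completion, and the gain survives a constant fraction of outliers. The results are asymptotic and concern wide tensors with Gaussian samples. They do not cover proportional $n_1$ and $n_2$, as in Wu's synthetic experiments, or outliers combined with an unbalanced spectrum. Both cases are left for future work.

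# Supplementary Material

## A EXTENSION OF PRELIMINARIES

### A.1 Notations

Write $n=n_2$ and $\varepsilon=\sqrt{n_1/n}\to0$. We identify a tensor with the $N\times n$ matrix $Y=(y_j)_j$ of its vectorized lateral slices. The matrices $Y_{\rm in}$ and $Y_{\rm out}$ keep the inlier and outlier columns, respectively, and are zero elsewhere. Let $D_j$ be the diagonal 0–1 mask of sample $j$. Write $x_j=\Sigma_j^{1/2}\xi_j$, where $\Sigma_j$ is the covariance of that sample and $\xi=(\xi_j)_j$ is standard Gaussian.

Let $\Pi:\mathbb R^{N\times N}\to\mathbb T$ keep the diagonal blocks in the transform domain. It preserves positivity and trace, and contracts the operator and nuclear norms. Also $\Pi(BHB')=B\,\Pi(H)B'$ for $B,B'\in\mathbb T$. Define

$$G(Y,Y')=\tfrac1n\Pi(YY'^T),\qquad G(Y)=G(Y,Y),\qquad |Y|=\|G(Y)\|^{1/2}.$$

Working block by block gives, for $B\in\mathbb T$,

$$\begin{aligned}\|G(Y,Y')\|&\le|Y||Y'|,&\sqrt n\,\|G(Y,Y')\|_F&\le|Y|\,\|Y'\|_F,\\ \|BY\|_F&\le\sqrt n\,\|B\|_F|Y|,&\|By\|^2&\le\|B\|_F^2\,\|\Pi(yy^T)\|.\end{aligned} \tag{8}$$

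Take a $1/4$-net of the unit sphere of each block. Let $\mathscr N$ consist of the normalized real and imaginary parts of its vectors in the original coordinates. Then $\log\#\mathscr N=O(n_1)$ and

$$\|\Pi(H)\|\le4\max_{u,v\in\mathscr N}|u^THv|. \tag{9}$$

The positive constants $C,c_0$ depend only on the fixed parameters. For square matrices, "bounded", $O(\cdot)$ and $o(1)$ refer to the operator norm. Random $o(1)$ terms tend to zero in probability. A function of $\xi$ is *Lipschitz* if its Lipschitz constant in Frobenius norms is $O(1)$. Inverses in $P\mathbb TP$ are taken on $\operatorname{ran}P$.

### A.2 Preliminaries

Lemmas 2–6 are proved in Section C.5. A bounded sequence of matrices $H$ is *flat with mean $u$* if all entries of $H-uI$ tend to zero uniformly. Put $t_0=(\sqrt p-\sqrt\alpha)^2/16$.

**Lemma 2.** *For each continuous $f$, the matrix $f(\Sigma)P$ is flat with mean $\alpha\int f\,d\nu$, in probability. Moreover, w.h.p. $PD_jP\succeq t_0P$ for all $j$.*

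Fix a continuous $\varphi$ with $\varphi(0)=0$ and $\varphi(t)=1/t$ on $[t_0,1]$. For a mask $D$, define

$$K=D\varphi(PDP),\qquad Q=D-D\varphi(PDP)D,\qquad R(S,t)=D(tI+DSD)^{-1}D .$$

A subscript $j$ means $D=D_j$. Suppose $PDP\succeq t_0P$. For $v\in\operatorname{ran}P$, the vector $Kv$ is then the shortest $y$ with $Dy=y$ and $Py=v$. Also, $Q$ is the orthogonal projection onto $\operatorname{ran}D\cap\ker P$.

Call $F$ *regular* if it is a fixed polynomial in $D$, $P$ and continuous functions of $PDP$ and $DPD$. Let $F_\parallel$ and $F_\perp$ be its normalized traces on $\operatorname{ran}P$ and $\ker P$ when $D,P$ are replaced by free projections of traces $p,\alpha$.

**Lemma 3.** *Fix the covariances, and suppose $P$ is flat with mean $\alpha$. Let $F,F'$ be regular.*

*(a) $\mathbb E_DF=F_\parallel P+F_\perp P^\perp+o(1)$.*

*(b) If $H=PHP$ is deterministic and flat with mean zero, then $\mathbb E_D[FHF']=F_\parallel F'_\parallel H+o(1)$.*

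*(c) For bounded deterministic $H$, the average of $F_jHF_j'$ over a cluster, or over the outliers if $\rho>0$, is $\mathbb E_D[FHF']+o(1)$. Also $\max_j|\operatorname{tr}\Sigma_j(F_j-\mathbb E_DF)|=o(N)$.*

**Lemma 4.** *We have*

$$K_\parallel=(KK^T)_\parallel=1,\quad (K^TK)_\parallel=h,\quad (KK^T)_\perp=\frac{\alpha(h-1)}{1-\alpha},\quad Q_\parallel=0,\quad Q_\perp=\frac1h.$$

*Let $z=\omega\,\frac{p(1+\omega)-\alpha}{1+\omega-\alpha}$ and $R=R(P,z)$. Then*

$$a:=R_\parallel=\frac1{1+\omega},\qquad b:=(R^2)_\parallel=\frac1{\zeta(1+\omega)^2},\qquad (R^2)_\perp=\frac1{\zeta\omega^2}.$$

*The matrices $A=PRP-aP$ and $\tilde A=PR^2P-bP$ satisfy $(A^2)_\parallel(\tilde A^2)_\parallel\le a^2b^2$.*

**Lemma 5.** *Let $H_j,H_j'$ be deterministic and uniformly bounded. Outside an event of probability $Ce^{-n_1}$,*

$$\Big\|G\big((H_j\xi_j)_j,(H_j'\xi_j)_j\big)-\frac1n\sum_j\Pi(H_jH_j'^T)\Big\|\le C\varepsilon .$$

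*Moreover, w.h.p. $\max_j\big|\|H_j\xi_j\|-\|H_j\|_F\big|\le C\sqrt{\log n}$.*

The next lemma controls the dependence between the dictionary and the samples.

**Lemma 6 (Decoupling).** *Let $\mathscr G=-\mathscr G$ be a nonempty event for $\xi$. Let $B:\mathscr G\to\mathbb T$ be even and $Y:\mathscr G\to\mathbb R^{N\times n}$ be odd, with $\sqrt nB$ and $Y$ Lipschitz. There is a deterministic $\bar B\in B(\mathscr G)$ with the following property. For any uniformly bounded deterministic $H_j$, on $\mathscr G$ and outside an event of probability $Ce^{-n_1}$,*

$$|Y|\le C,\qquad\|B-\bar B\|\le C\varepsilon,\qquad\big|\big(H_j(B-\bar B)y_j\big)_j\big|\le C\varepsilon .$$

We use only countably many instances of Lemmas 2 and 3. By a diagonal argument, we may condition on covariances and masks for which all of them hold, and for which $\operatorname{rank}D_j>\operatorname{rank}P$ for every $j$. Probabilities then refer to $\xi$. The symbol $\mathscr G$ denotes an event of probability tending to one on which the estimates obtained so far hold with deterministic rates. Intersecting it with $-\mathscr G$ makes it symmetric.

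We have $\mathbb E_D[D\Sigma D]=p^2\Sigma+p(1-p)\operatorname{diag}\Sigma$, and $\Sigma$ is flat with mean one. Lemmas 3(c) and 5 therefore give $|X|\le C$ and

$$M:=G(X_{\rm in})=(1-\rho)\Sigma+o(1),\qquad G(X_{\rm miss})=(1-\rho)p^2\Sigma+pd\,I+o(1). \tag{10}$$

In particular, w.h.p. $\operatorname{Range}(\mathcal L_0)=\operatorname{ran}P$ and all transformed slices of $\mathcal X_{\rm miss}$ have full row rank.

## B PROOF OF LEMMA 1

For a consistent matrix system $AZ=L$, the unique solution of least nuclear norm is $A^\dagger L$ (Liu et al., 2013, Theorem 4.1). If $A$ has full row rank, every $L$ is attainable. Moreover $A^H(AA^H)^{-1/2}$ has orthonormal columns, so $\|A^\dagger L\|_*=\|(AA^H)^{-1/2}L\|_*$. Apply this in each slice. ∎

## C PROOFS OF THEOREMS 1 AND 2

Section C.1 gives dual conditions for success and failure. Sections C.2 and C.3 construct a candidate certificate, and Section C.4 corrects it to an exact one.

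### C.1 Dual Conditions

Put $W=(\tau n\,G(X_{\rm miss})/\Lambda^2)^{-s}$. By (3), the objective in Lemma 1 is a positive multiple of

$$J(L)=g(L)+\frac{\beta\sqrt N}{n}\sum_j\|D_j(x_j-l_j)\|,\qquad g(L)=\operatorname{tr}\big[G(W^{1/2}L)^{1/2}\big].$$

Nuclear norm duality gives $g(L)=\max\{\langle L,Y\rangle/n:G(Y)\preceq W\}$. Hence

$$J(L)\ge\tfrac1n\langle L,Y\rangle+\tfrac1n\langle X-L,Y\rangle=\tfrac1n\langle X,Y\rangle \tag{11}$$

whenever $G(Y)\preceq W$, $y_j=D_jy_j$ and $\|y_j\|\le\beta\sqrt N$ for all $j$. By Fenchel duality, some such $Y$ attains $\min J$. This also holds for $\beta=\infty$.

By (10),

$$W=W_0+o(1),\qquad W_0=w\Big(I+\frac{(1-\rho)p}{d}\Sigma\Big)^{-s},\qquad w=\Big(1+\frac{(1-\rho)p}d\|\Sigma\|\Big)^s. \tag{12}$$

In the balanced model, this $w$ converges to the one in Theorem 2, and $W_0=P+wP^\perp+o(1)$. Scalar Lipschitz functions are Frobenius-Lipschitz on symmetric matrices. So (8) shows that $\sqrt nW$ and $\sqrt nM$ are Lipschitz on $\mathscr G$. Both are even.

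Call $(S,Y)$ a *candidate* if $S\in P\mathbb TP$ is symmetric and positive definite on $\operatorname{ran}P$, all $y_j=D_jy_j$, and:

1. $PG(Y)P=PWP$.
2. $Sy_j=x_j$ for each inlier.
3. For each outlier, $\|y_j\|=\beta\sqrt N$ and $D_j(x_j-Sy_j)=t_jy_j$ with $t_j>0$.

**Lemma 7.** *Let $(S,Y)$ be a candidate.*

*(a) Suppose $W-G(Y)$ is positive semidefinite with kernel $\operatorname{ran}P$, and $\|y_j\|<\beta\sqrt N$ for all inliers. Then almost surely every minimizer is exact.*

*(b) Suppose $y_j=K_jS^{-1}x_j$ for all inliers, and some minimizer is exact. Then $\operatorname{tr}G(Y)\le\operatorname{tr}W$, and $\|y_j\|\le\beta\sqrt N$ for all inliers.*

*Proof.* Condition 1 gives $G(W^{1/2}SY)=(W^{1/2}SW^{1/2})^2$. Thus $g(SY)=\operatorname{tr}(WS)=\langle SY,Y\rangle/n$. Conditions 2 and 3 then give $J(SY)=\langle X,Y\rangle/n$.

(a) Every minimizer $L$ gives equality in (11). The strict bound on $\|y_j\|$ forces $D_j(x_j-l_j)=0$ for inliers. If a matrix contraction $U$ satisfies $\langle H,U\rangle=\|H\|_*$, then $UU^HH=H$. Applying this to the slices of $W^{1/2}L$ and $W^{-1/2}Y/\sqrt n$ yields $(W-G(Y))L=0$. Hence $L=PL$.

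Since $D_j$ is injective on $\operatorname{ran}P$, we get $l_j=x_j$ for inliers. For an outlier, $D_jx_j\notin D_j\operatorname{ran}P$ almost surely, so its residual is nonzero.

(b) The matrix $\tilde Y=W(PWP)^{-1}PY$ satisfies $P\tilde Y=PY$ and $G(\tilde Y)=W(PWP)^{-1}W\preceq W$. So $g(L)\ge\langle L,Y\rangle/n$ whenever $L=PL$. An exact minimizer has no inlier residual, and therefore $J(L)\ge\langle X,Y\rangle/n$. Thus $SY$ is also a minimizer.

Let $Y^\star$ be dual optimal. Equality in (11) at $L=SY$ gives $y_j^\star=y_j$ for outliers, and $\langle SY,Y^\star\rangle/n=\operatorname{tr}(WS)$. Consequently

$$\tfrac1n\|S^{1/2}(Y^\star-Y)\|_F^2=\operatorname{tr}\big(SG(Y^\star)\big)-\operatorname{tr}(SW)\le0 .$$

Hence $PY^\star=PY$. By the least-norm property of $K_j$, each inlier satisfies $\|y_j\|\le\|y_j^\star\|\le\beta\sqrt N$. Summing squared norms gives $\operatorname{tr}G(Y)\le\operatorname{tr}G(Y^\star)\le\operatorname{tr}W$. ∎

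### C.2 The Oracle Problem with Outliers

In this subsection we assume the setting of Theorem 2. Put $m=(1-\rho)/\alpha$, $\eta=\theta z$ and $R_j=R_j(P,z)$. Note that $\theta^2=m+\rho\kappa^2b$.

**Lemma 8.** *On $\mathscr G$ there are an even $S=\theta P+o(1)$ in $P\mathbb TP$ and an odd $Y_{\rm out}$, with $\sqrt nS$ and $Y_{\rm out}$ Lipschitz, such that condition 3 holds and*

$$S^{-1}MS^{-1}+PG(Y_{\rm out})P=PWP.$$

*Up to $o(1)$, $G(Y_{\rm out})$ is a fixed linear combination of $P$ and $P^\perp$.*

*Proof.* **Step 1: a constrained problem.** For a small fixed $\delta\le1/2$, let

$$\mathscr K=\{S=S^T\in P\mathbb TP:\|S-\theta P\|\le\theta\delta\}.$$

Constants below do not depend on $\delta$. We use the resolvent identity

$$R_j(S,t)-R_j(S',t')=-R_j(S',t')\big(S-S'+(t-t')I\big)R_j(S,t). \tag{13}$$

For an outlier, put $\mu_j(S,t)=\|R_j(S,t)x_j\|/\sqrt N$. This is strictly decreasing in $t$. For fixed $t>0$, Lemmas 3–5 show that $\mu_j(\theta P,t)$ converges uniformly in $j$. The limit is strictly decreasing in $t$, and by (6) it equals $\beta$ at $t=\eta$. By (13),

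$$|\mu_j(S,t)-\mu_j(\theta P,t)|\le\frac{\|(S-\theta P)R_j(\theta P,t)x_j\|}{t\sqrt N}. \tag{14}$$

For small $\delta$, therefore, w.h.p. the equation $\mu_j(S,t)=\beta$ has a root $t_j(S)\in[\eta/2,2\eta]$ for all outliers and all $S\in\mathscr K$. The vector $y_j(S)=R_j(S,t_j(S))x_j$ satisfies condition 3. It is the unique maximizer of the $j$-th term in

$$\Psi(S)=\operatorname{tr}(WS)+\operatorname{tr}(S^{-1}M)+\frac1n\sum_{j\in\Theta_0}\ \max_{y=D_jy,\ \|y\|\le\beta\sqrt N}\big(2\langle x_j,y\rangle-\langle y,Sy\rangle\big).$$

Since $M=mP+o(1)$, the second term is $c_0$-strongly convex on $\mathscr K$. The other terms are convex. By Danskin's theorem,

$$\nabla\Psi(S)=P\big(W-G(Y_{\rm out}(S))\big)P-S^{-1}MS^{-1}.$$

From now on, $S$ is the minimizer of $\Psi$ on $\mathscr K$, and $y_j=y_j(S)$, $t_j=t_j(S)$. By uniqueness, $S$ is even and $Y_{\rm out}$ is odd.

We have $t_j(\theta P)=\eta+o(1)$ uniformly in $j$, so $\|y_j(\theta P)-\theta^{-1}R_jx_j\|=o(\sqrt N)$. Replacing each $y_j(\theta P)$ by $\theta^{-1}R_jx_j$ changes $\nabla\Psi(\theta P)$ by $o(N)$ in nuclear norm. After this replacement, Lemmas 3 and 5 show that it equals $\big(1-\theta^{-2}(m+\rho\kappa^2b)\big)P+o(1)=o(1)$. Strong convexity gives

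$$c_0\|S-\theta P\|_F^2\le\langle\nabla\Psi(\theta P),\theta P-S\rangle=o(N). \tag{15}$$

**Step 2: Lipschitz dependence.** Take $\xi,\xi'\in\mathscr G$, and let $\partial$ denote the difference between corresponding quantities. Since $\|y_j\|=\|y_j'\|$, condition 3 gives

$$\langle\partial x_j,\partial y_j\rangle=\tfrac12(t_j+t_j')\|\partial y_j\|^2+\tfrac12\langle\partial y_j,(S+S')\partial y_j\rangle+\tfrac12\langle\partial S,\partial(y_jy_j^T)\rangle .$$

Optimality of $S$ and $S'$ on $\mathscr K$ gives $\langle\nabla\Psi(S)-\nabla\Psi'(S'),\partial S\rangle\le0$. Hence

$$\langle\partial S,\partial G(Y_{\rm out})\rangle\ge c_0\|\partial S\|_F^2-C(\|\partial W\|_F+\|\partial M\|_F)\|\partial S\|_F .$$

Sum the first identity over the outliers and insert this bound. We obtain

$$\|\partial Y_{\rm out}\|_F^2+n\|\partial S\|_F^2\le C\|\partial\xi\|_F\big(\|\partial Y_{\rm out}\|_F+\sqrt n\|\partial S\|_F\big).$$

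So $Y_{\rm out}$ and $\sqrt nS$ are Lipschitz.

**Step 3: decoupling.** Lemma 6 gives a deterministic $\bar S\in\mathscr K$ with $S=\bar S+o(1)$. Since $\bar S$ is a value of $S$ on $\mathscr G$, (15) gives $\|\bar S-\theta P\|_F^2=o(N)$. By Lemma 5, the right side of (14) is now $o(1)$ for each fixed $t$, uniformly in $j$. Therefore $\max_j|t_j-\eta|=o(1)$.

With $\bar R_j=R_j(\bar S,\eta)$, identity (13) gives

$$y_j=\bar R_jx_j-\bar R_j(S-\bar S)y_j-(t_j-\eta)\bar R_jy_j .$$

By Lemma 6, the matrix formed by the second terms has $|\cdot|=o(1)$. The matrix $(\bar R_jy_j)_j$ is odd and Lipschitz, so the same lemma bounds its $|\cdot|$ by $C$. The third terms are thus negligible too. Lemma 5 now gives

$$G(Y_{\rm out})=\frac{\kappa^2}n\sum_{j\in\Theta_0}\Pi(\bar R_j^2)+o(1). \tag{16}$$

**Step 4: the constraint is inactive.** Write $\bar S=\theta(P+\Delta)$. By (13),

$$\theta\bar R_j=R_j-R_j\Delta R_j+O(\|\Delta\|^2).$$

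Also $\theta^2S^{-1}MS^{-1}=m(P-2\Delta)+O(\|\Delta\|^2)+o(1)$. Insert these expansions and (16) into the gradient, writing $PR_jP=aP+A_j$ and $PR_j^2P=bP+\tilde A_j$. The averages of $A_j$ and $\tilde A_j$ are $o(1)$ by Lemma 3. With $\gamma=\rho\kappa^2ab$, we obtain

$$\theta^2\nabla\Psi(S)=2(m+\gamma)\Delta+E,$$

$$E=\frac{\kappa^2}n\sum_{j\in\Theta_0}\Pi(A_j\Delta\tilde A_j+\tilde A_j\Delta A_j)+O(\|\Delta\|^2)+o(1).$$

The operator Cauchy–Schwarz inequality gives

$$\Big\|\sum A_j\Delta\tilde A_j\Big\|\le\|\Delta\|\,\Big\|\sum A_j^2\Big\|^{1/2}\Big\|\sum\tilde A_j^2\Big\|^{1/2}.$$

Lemma 3 and the last assertion of Lemma 4 then imply

$$\|E\|\le2\gamma\|\Delta\|+C\|\Delta\|^2+o(1).$$

Choose $\delta$ so that $C\delta\le m$. The point

$$S-\frac{\theta^3\nabla\Psi(S)}{2(m+\gamma)}=\theta P-\frac{\theta E}{2(m+\gamma)}+o(1)$$

then lies in $\mathscr K$ w.h.p. Testing the optimality of $S$ against this point forces $\nabla\Psi(S)=0$, which is the required equation. It follows that $2m\|\Delta\|\le m\|\Delta\|+o(1)$, so $\Delta=o(1)$. The last assertion of the lemma follows from (16) and Lemma 3. ∎

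### C.3 The Candidate Certificate

In the setting of Theorem 1, put $\Gamma=\Gamma_s$. In that of Theorem 2, put

$$\Gamma=\frac{(1-\rho)h/\theta^2+\rho\beta^2-\alpha}{(1-\alpha)w},$$

so that the second inequality in (7) reads $\Gamma<1$.

**Lemma 9.** *On $\mathscr G$ there is a candidate with $y_j=K_jS^{-1}x_j$ for inliers, and*

$$G(Y)=W_0P+\Gamma wP^\perp+o(1). \tag{17}$$

*Here $S$ and $S^{-1}$ are bounded, $S$ is even, $Y$ is odd, and $\sqrt nS$ and $Y$ are Lipschitz. Uniformly over inliers, $\|y_j\|^2/N$ is bounded independently of $\beta$ in Theorem 1, and tends to $h/\theta^2$ in Theorem 2.*

*Proof.* For Theorem 2, take $S$ and $Y_{\rm out}$ from Lemma 8, and put $S_0=\theta P$. For Theorem 1, put $U=(PWP)^{1/2}$ and $S=U^{-1}(UMU)^{1/2}U^{-1}$. Then $S^{-1}MS^{-1}=PWP$, and $\sqrt nS$ is even and Lipschitz. By (10) and (12), $S=S_0+o(1)$ with $S_0=(\Sigma W_0^{-1})^{1/2}$.

In both cases $PG(Y_{\rm in})P=S^{-1}MS^{-1}$, so $(S,Y)$ is a candidate. By (8), $Y$ is Lipschitz. Lemmas 3–5 give $\|x_j\|^2/N\to1$ and $\|K_jx_j\|^2/N\to h$ uniformly over inliers. This proves the claims on $\|y_j\|$.

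Apply Lemma 6 to $S^{-1}$, $X_{\rm in}$ and $K_j$. The resulting deterministic matrix is $S_0^{-1}+o(1)$. Lemmas 5 and 3(c) give

$$G(Y_{\rm in})=\Pi\big(\mathbb E_D[KHK^T]\big)+o(1),\qquad H=(1-\rho)S_0^{-1}\Sigma S_0^{-1}.$$

In Theorem 1, $H=W_0P$. By Lemma 2, $H-uP$ is flat with mean zero for $u=w\int(1+p\sigma/(1-p))^{-s}d\nu$. Lemmas 3(a,b) and 4 yield

$$\mathbb E_D[KHK^T]=H+u\,\frac{\alpha(h-1)}{1-\alpha}P^\perp+o(1).$$

Since $h-1=(1-p)/(p-\alpha)$, this proves (17).

In Theorem 2, $H=m\theta^{-2}P+o(1)$. So $G(Y)=G(Y_{\rm in})+G(Y_{\rm out})$ is a linear combination of $P$ and $P^\perp$ up to $o(1)$. The coefficient of $P$ is one, by condition 1. The other coefficient is determined by $\operatorname{tr}G(Y)/N\to(1-\rho)h/\theta^2+\rho\beta^2$, which gives (17). ∎

**The failure assertions** follow at once. If $\Gamma>1$, then (12) and (17) give $\operatorname{tr}G(Y)>\operatorname{tr}W$ w.h.p. If $h/\theta^2>\beta^2$ in Theorem 2, the inliers have $\|y_j\|>\beta\sqrt N$ w.h.p. In either case, Lemma 7(b) excludes an exact minimizer.

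### C.4 Dual Certification by Correction

For success, the off-diagonal part $P^\perp(W-G(Y))P$ must vanish exactly. So far it is only $o(1)$.

**Lemma 10.** *W.h.p. there is a matrix $V$, supported on the inliers, with $v_j\in\operatorname{ran}Q_j$, $|V|=o(1)$, $\max_j\|v_j\|=o(\sqrt N)$ and $P^\perp G(Y+V)P=P^\perp WP$.*

*Proof.* We seek $v_j=Q_jBx_j$ with $B\in P^\perp\mathbb TP$. On this space define $\mathscr L(B)=G\big((Q_jBx_j)_{j\notin\Theta_0},X_{\rm in}\big)$. Since $PV=0$ and $PY_{\rm in}=S^{-1}X_{\rm in}$, the required equation is

$$\mathscr L(B)=\Xi:=P^\perp(W-G(Y))S .$$

By (12) and (17), $\Xi=o(1)$. By (8) and Lemma 9, $\sqrt n\,\Xi$ is even and Lipschitz.

*Solvability.* Lemmas 3 and 4, applied to each cluster, give

$$(\mathbb E\mathscr L)(B)=\frac1n\sum_{j\notin\Theta_0}\Pi(Q_j)B\Sigma_j=\frac{1-\rho}hB\Sigma+\text{error}. \tag{18}$$

The error is at most $o(1)\|B\|$ in operator norm and $o(1)\|B\|_F$ in Frobenius norm, uniformly in $B$. In particular, $\mathbb E\mathscr L\succeq c_0I$ for the Frobenius inner product.

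We have $\langle B,\mathscr L(B)\rangle=n^{-1}\sum_j\|Q_jBx_j\|^2$. Thus $\mathscr L$ is a sum of independent positive semidefinite operators, with norms at most $\|\Pi(x_jx_j^T)\|/n$. By (9), each norm exceeds $C\varepsilon^2$ with probability at most $e^{-n_1}$. Discarding such terms changes the mean by $o(1)$.

The matrix Chernoff inequality (Tropp, 2012) now bounds the probability that $\lambda_{\min}(\mathscr L)<c_0/4$ by $N^2\exp(-n/(Cn_1))$, which tends to zero. So on $\mathscr G$ the equation has a unique solution $B$. It is even, and $\|B\|_F\le C\|\Xi\|_F$. By (8), $\chi:=\max(\|B\|,|V|)\le N$.

*Operator-norm bound.* Fix a power of two $k\in[1,2N]$. For $\xi,\xi'$ in the symmetric event $\mathscr G_k=\mathscr G\cap\{\chi\le k\}$,

$$\mathscr L'(B-B')=\Xi-\Xi'+G\big((Q_jB(x_j'-x_j))_j,X'_{\rm in}\big)+G(V,X'_{\rm in}-X_{\rm in}).$$

By (8), the right side has Frobenius norm at most $Ck\|\xi-\xi'\|_F/\sqrt n$. So $\sqrt nB/k$ is Lipschitz on $\mathscr G_k$, uniformly in $k$.

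If $\mathscr G_k$ is nonempty, Lemma 6 supplies a deterministic $\bar B\in P^\perp\mathbb TP$ with $\|\bar B\|\le k$. Put $\bar V=(Q_j\bar Bx_j)_{j\notin\Theta_0}$. On $\mathscr G_k$, outside an event of probability $Ce^{-n_1}$, Lemmas 5 and 6 give

$$\|B-\bar B\|+|V-\bar V|+\|(\mathscr L-\mathbb E\mathscr L)(\bar B)\|\le Ck\varepsilon,\qquad|\bar V|\le C\|\bar B\|.$$

Since $\Xi-\mathscr L(\bar B)=G(V-\bar V,X_{\rm in})$, equation (18) implies $\|\bar B\|\le C(\|\Xi\|+k\varepsilon)$. Hence $\chi\le C(\|\Xi\|+k\varepsilon)$.

Take a union bound over the $O(\log N)$ values of $k$, and use the smallest one with $k\ge\chi$. Then $k\le1+2\chi$, so $\chi\le o(1)+C\varepsilon\chi$. Thus $\chi=o(1)$. Finally, $\|v_j\|\le\|B\|\|x_j\|=o(\sqrt N)$. ∎

**The success assertions** now follow. Since $PV=0$, the pair $(S,Y+V)$ is a candidate. By condition 1 and Lemma 10, $W-G(Y+V)$ vanishes on $\operatorname{ran}P$. By (12) and (17), it equals $(1-\Gamma)wP^\perp+o(1)$, so it is positive definite on $\ker P$ when $\Gamma<1$.

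The inlier columns have norm below $\beta\sqrt N$ when $\beta$ is large in Theorem 1, or when $h/\theta^2<\beta^2$ in Theorem 2. Lemma 7(a) completes both proofs. ∎

### C.5 Proofs of Some Lemmas

**Proof of Lemma 2.** Each block of $f(\Sigma)P$ is a Haar conjugate of a bounded Hermitian matrix. By concentration of Haar measure, its entries are within $O(\sqrt{\log n_1/n_1})$ of those of its normalized trace times $I$, simultaneously for all blocks w.h.p. Returning to the original coordinates does not increase the largest entry error, because $\sum_k|\Phi_{kt}\Phi_{kt'}|/\tau\le1$. This proves flatness.

For the second claim we use Theorem 3.14 and Lemma 3.15 of Bandeira et al. (2023). Let $H$ be a centered Gaussian matrix with $N$ rows and at most $N$ columns. Let $v^2$ be the norm of the covariance matrix of its entries, and $\sigma^2=\max(\|\mathbb EH^TH\|,\|\mathbb EHH^T\|)$. Then, with probability at least $1-e^{-t^2}$,

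$$s_{\min}(H)\ge\lambda_{\min}(\mathbb EH^TH)^{1/2}-\|\mathbb EHH^T\|^{1/2}-C\sqrt{v\sigma}\,(\log N)^{3/4}-Cvt .$$

Let $U:\mathbb R^{rn_3}\to\mathbb R^N$ be t-multiplication by a standard Gaussian tensor, under the unitary transform $\Phi/\sqrt\tau$. Its range has the law of $\operatorname{ran}P$, and $\|U\|\le3\sqrt{n_1}$ w.h.p. Given $D_j$, put $H=D_jU$. Then $v\le1$, $\sigma^2\le n_1$ and $\mathbb EHH^T=rD_j$.

In the transform domain, $\mathbb EH^TH$ is block diagonal. Its $k$-th block is $I_r$ times

$$\sum_{i,t}(D_j)_{(i,t),(i,t)}|\Phi_{kt}|^2/\tau .$$

By Hoeffding's inequality, these numbers are $(p+o(1))n_1$ uniformly in $j,k$. Taking $t=n_1^{1/4}$ in the singular value bound, and a union bound over $j$, gives $s_{\min}(D_jU)\ge(\sqrt p-\sqrt\alpha-o(1))\sqrt{n_1}$ for all $j$. Dividing by $\|U\|$ proves the claim. ∎

**Proof of Lemma 3.** Put $\dot D=D-pI$ and $\dot P=P-\alpha I$. We first show that if $H_1,\dots,H_{k-1}$ are deterministic contractions with entries at most $\epsilon$ in modulus, then

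$$\|\mathbb E[\dot DH_{k-1}\dot D\cdots H_1\dot D]\|\le k^2\epsilon. \tag{19}$$

The space of $\mathbb R^N$-valued functions of $D$ has the orthogonal basis $e_{i,T}=e_i\prod_{l\in T}\dot D_{ll}$, where $T\subseteq\{1,\dots,N\}$. Call $\#T$ the degree. Let $\mathsf Q$ be the projection onto the span of those $e_{i,T}$ with $i\in T$.

Multiplication by $\dot D$ is a contraction, and it sends $e_{i,T}$ to $e_{i,T\cup\{i\}}$ when $i\notin T$. Each $H_l$ preserves $T$. On degree $l$, the operator $\mathsf QH_l\mathsf Q$ is a direct sum of $l\times l$ principal submatrices of $H_l$, so its norm is at most $l\epsilon$.

Apply the word in (19) to a constant unit vector. Working from the right, replace each $H_l$ by $(1-\mathsf Q)H_l$. Its input then has degree $l$ and lies in the range of $\mathsf Q$, so the replacement costs at most $l\epsilon$. The final vector has degree $k\ge1$ and hence mean zero. This proves (19).

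By uniform approximation, assume that $F,F'$ are polynomials in $D,P$. Use $\dot D^2=(1-2p)\dot D+p(1-p)I$ and the analogous identity for $\dot P$. They express $F$ as $c_1P+c_2P^\perp$ plus a combination of alternating words in $\dot D,\dot P$ that contain $\dot D$. For free projections, these words have zero trace against $P$ and $P^\perp$. Thus $c_1=F_\parallel$ and $c_2=F_\perp$, and (19) proves (a).

For (b), note that $\dot PH=H\dot P=(1-\alpha)H$. So $FHF'-F_\parallel F'_\parallel H$ is a combination of words containing $\dot D$, in which consecutive factors $\dot D$ are separated by $\dot P$ or $H$. Again (19) applies.

The first part of (c) is the matrix Hoeffding inequality (Tropp, 2012), since $n\gg\log N$. For the second part, changing one mask entry changes $F$ by a matrix of bounded rank and norm. McDiarmid's inequality gives deviations $O(\sqrt{N\log n})=o(N)$, uniformly in $j$. ∎

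**Proof of Lemma 4.** Let $D,P$ be free projections, let $T=PDP$, and let $\operatorname{tr}$ denote the normalized trace. We use two standard facts (Nica and Speicher, 2006; see also Kunisky, 2023). First, for $p>\alpha$, the spectrum of $T$ on $\operatorname{ran}P$ is bounded below by

$$\big(\sqrt{p(1-\alpha)}-\sqrt{\alpha(1-p)}\big)^2\ge(\sqrt p-\sqrt\alpha)^2\ge t_0 .$$

Second, by multiplicativity of the S-transform, $u=-\operatorname{tr}T(z+T)^{-1}$ satisfies

$$-\frac1z=\frac{u(1+u)}{(p+u)(\alpha+u)}.$$

Since $PRP=T(z+T)^{-1}$, we have $u=-\alpha R_\parallel$. Writing $R_\parallel=1/(1+\omega)$ gives the stated relation between $z$ and $\omega$. It is a bijection of $(0,\infty)$, with $dz/d\omega=\zeta\ge1/h$.

Taking the trace of $(z+DPD)R=D$ gives $R_\perp=1/\omega$. Differentiation, with $dR/dz=-R^2$, gives both values for $R^2$. Also

$$(K^TK)_\parallel=(T^{-1})_\parallel=\lim_{z\downarrow0}\frac{1-a}{z}=h.$$

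The remaining values follow from $PK=P$, $PQ=0$, $\operatorname{tr}KK^T=\alpha h$ and $\operatorname{tr}Q=p-\alpha$.

For the inequality, let $t$ have the spectral law of $T$ on $\operatorname{ran}P$, and put $x=t/(z+t)$. Then $\mathbb Ex=a$ and $\mathbb E[x(1-x)]=zb$. Therefore

$$\operatorname{Var}x=a(1-a)-zb=zb\,(\omega\zeta/z-1).$$

Logarithmic differentiation of $z$ gives

$$\frac{\omega\zeta}z-1=\frac{\omega}{1+\omega-\alpha/p}-\frac{\omega}{1+\omega-\alpha}\le1-\frac\omega{1+\omega}=a .$$

So $(A^2)_\parallel=\operatorname{Var}x\le zab$. The function $x(1-x)$ is 1-Lipschitz on $[0,1]$, which gives $(\tilde A^2)_\parallel=z^{-2}\operatorname{Var}(x(1-x))\le ab/z$. Multiply the two bounds. ∎

**Proof of Lemma 5.** For $u,v\in\mathscr N$, the variables $\langle u,H_j\xi_j\rangle\langle v,H_j'\xi_j\rangle$ are independent and uniformly subexponential. Bernstein's inequality, a union bound and (9) give the first claim. The second is Gaussian concentration with a union bound over $j$. ∎

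**Proof of Lemma 6.** Extend $B$ and $Y$ to all $\xi$ by Kirszbraun's theorem. Taking the even and odd parts, respectively, restores parity and preserves both the Lipschitz constants and the values on $\mathscr G$. Every exceptional event below has probability at most $Ce^{-n_1}$.

Gaussian concentration and (9) give $\|B-\mathbb EB\|\le C\varepsilon$. Let $\bar B$ be the value of $B$ at a point of $\mathscr G$ where this holds. If there is no such point, $\mathscr G$ is itself exceptional and there is nothing to prove. Thus $\|B-\bar B\|\le2C\varepsilon$.

Each $\langle u,y_j\rangle$ is odd and Lipschitz, hence centered and $O(1)$-subgaussian. So $\mathbb E\|Y^Tu\|^2\le Cn$. Concentration of $\|Y^Tu\|$ and of $\langle u,y_j\rangle$, together with (9), gives

$$|Y|\le C,\qquad\max_j\|\Pi(y_jy_j^T)\|\le Cn_1 .$$

These two bounds define a closed, symmetric convex set. Replace $Y$ by its Frobenius projection onto that set, and $B$ by its projection onto $\{B'\in\mathbb T:\|B'-\bar B\|\le2C\varepsilon\}$. This changes them only on an exceptional event, and preserves parity and Lipschitz constants. All three bounds now hold everywhere.

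Let $F$ have columns $f_j=H_j(B-\bar B)y_j$. Then $F$ is odd, and

$$f_j-f_j'=H_j(B-B')y_j+H_j(B'-\bar B)(y_j-y_j').$$

By (8),

$$\|F-F'\|_F\le C\|\xi-\xi'\|_F,\qquad\|f_j-f_j'\|\le C\varepsilon\|\xi-\xi'\|_F .$$

The second bound and the Gaussian Poincaré inequality give $\mathbb E\langle u,f_j\rangle^2\le C\varepsilon^2$. Hence $\mathbb E\|F^Tu\|^2\le Cn_1$. The first bound and Gaussian concentration give $\|F^Tu\|\le C\sqrt{n_1}$ for all $u\in\mathscr N$, outside an exceptional event. By (9), $|F|\le C\varepsilon$. ∎

## D PROOFS OF THE COROLLARIES

**Corollary 1.** As $p$ runs through $(\alpha,1)$, $\Gamma_s$ decreases strictly from $\infty$ to $0$. For fixed $p$, it decreases strictly to $0$ as $s\to\infty$. Solving $\Gamma_0=1$ gives $p_0$. When $\nu$ is the point mass at $1/\alpha$, the equation $\Gamma_1=1$ becomes

$$(1-2\alpha)p^2+\alpha^2(3-\alpha)p-\alpha^2(2-\alpha)=0,$$

whose root in $(\alpha,1)$ is (5). ∎

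**Corollary 2.** (a) By (6), $\theta^2\beta^2\ge\kappa^2b$ and $\theta^2=(1-\rho)/\alpha+\rho\kappa^2b$. If $p<2\alpha-\alpha^2$, then $h>1/\alpha$. Hence $(1-\rho)h+\rho\theta^2\beta^2>\theta^2$, which reverses the second inequality in (7) for $w=1$.

For (b) and (c), the product $\theta^2\beta^2$ does not depend on $\rho$ or $s$, and tends to infinity as $\omega\to0$. Fix $\omega$ with $\theta^2\beta^2>h$. As $\rho\to0$, the second inequality in (7) tends to $\alpha h<\alpha+(1-\alpha)w$, which is $\Gamma_s<1$. This proves (b). For (c), use $w\to\infty$ as $s\to\infty$. ∎

**Corollary 3.** By Lemma 1, an exact minimizer has $\mathcal Z_{\rm in}=\mathcal X_{\rm miss}^\dagger*\mathcal L_0$. Every transformed slice of $\mathcal X_{\rm miss}^\dagger$ is injective, so $\mathcal Z_{\rm in}$ and $\mathcal L_0$ have the same row space.

The column space of $\mathcal Z_\star$ lies in the row space of $\mathcal X_{\rm miss}$. It therefore suffices to show that $BX_{\rm miss}=B'X_{\rm in}$, with $B,B'\in\mathbb T$, forces $B=0$. Put $U=X_{\rm miss}-pX_{\rm in}$ and $B''=(B'-pB)P$, so that $BU=B''X_{\rm in}$. As in (10), $G(U)=pd\,I+o(1)$ and $G(U,X_{\rm in})=o(1)$. Thus $\|B\|+\|B''\|\le C|BU|$, while

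$$|BU|^2=\|B\,G(U,X_{\rm in})B''^T\|\le o(1)\,|BU|^2 .$$

Hence $B=0$. ∎
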